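# Minimax Inference on Explained Variation with Dense Effects and Arbitrarily Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When effects are dense and covariates outnumber subjects, the theory of explained variation has relied on independent covariates, a known covariance matrix, or a covariate distribution of special form. We study the linear model with no assumption on the dependence among the $p$ covariates. There are $n\ge10$ complete observations and $N\ge0$ supplementary covariate vectors, and $M=n+N$. The outcome has variance at least one and a bounded fourth moment, and $p\|\beta\|^2\le D$ for some $D\ge1$. We propose an estimator whose mean absolute error is at most a constant times
$$
\min\left\{1,\ \frac1{\sqrt n}+\Big(\frac D{n^2}\Big)^{1/3}+\frac{D}{M\log(e+D^2n^2/M^3)}\right\}
$$
in two models. In the first, $\|X\|^2\le p$ and the errors may be heteroscedastic. The rate is then minimax for every $N$ and every $p\ge D$. In the second, $E\|X\|^2\le p$ and the errors are independent of the covariates. If $p$ exceeds a constant times $M^2$, the rate is then minimax for $N=O(n)$, and within a logarithmic factor of minimax for every $N$. In these ranges of $p$, consistent estimation without supplementary data is possible exactly when $D=o(n\log n)$.

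## 1 Introduction

The proportion of the variance of an outcome that is explained by many weak effects is a basic quantity in genetics and in studies of pollutant mixtures. Yang et al (2010), Dicker (2014) and Janson et al (2017) estimated it without sparsity under normal models. Chen (2022) removed normality and obtained a root-$n$ normal limit for independent, identically distributed covariates. Pollutant measurements and their interactions, however, are both heavy-tailed and strongly dependent. Chen left open what can be done for dependent covariates when $p>n$, and suggested that supplementary covariate data might help.

The known answers restrict the covariate distribution or the effects. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that some restriction is necessary. Kong and Valiant also gave consistent estimators with $n\ll p$ when the covariates are a linear transformation of independent variables and both $\|\beta\|$ and the largest covariance eigenvalue are bounded. Hong et al (2026) treat $p$ proportional to $n$, with eigenvalues bounded above and below and with independent components or a log-concave law. Wang and Lin (2026) use independent components and a decoupling condition between effects and eigenvalues. Chen, Liu and Mukherjee (2024) take the covariance as known unless the sample covariance is invertible. Cai and Guo (2020) use supplementary covariates under sparsity. These conditions can give faster rates than ours, but they are hard to justify for pollutant data.

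In this paper the covariates are restricted only through their total size, either $\|X\|^2\le p$ or $E\|X\|^2\le p$. The second condition holds for every standardized vector, and with it we keep Chen's assumption of independent errors. For outcomes with a bounded fourth moment, we give one estimator and one risk bound, in terms of $D\ge p\|\beta\|^2$, for every amount of supplementary data. In particular, if $\|\beta\|$ is bounded, the estimator is consistent for $p=o(n\log n)$ under any dependence and with no supplementary data. For bounded covariates and $p\ge D$, we prove that the bound is minimax at all sample sizes. For independent errors and sufficiently large $p$, we prove that the boundary $D\asymp n\log n$ cannot be improved either.

Logarithmic gains in sample size are familiar for functionals of discrete distributions (Valiant and Valiant, 2011; Wu and Yang, 2019), and we use their moment matching method. The closest lower bound is that of Zeng et al (2024), of order $d/(n\log n)$ for a treatment effect with a $d$-level categorical covariate. Our lower bound for bounded covariates is of this kind. Categorical covariates cannot give such a bound under independent errors, because tied subjects reveal the error variance, so that case needs a new construction. For the upper bound there are no categories to sort into rare and frequent ones. We use instead a momentum iteration, related to those of Flammarion and Bach (2015), with a step so large that its noise grows. We add a cubic damping term and combine two independent runs by double cross-fitting (Newey and Robins, 2018). Splitting the iterates into linear noise and a remainder of small energy follows an idea of Da Prato and Debussche (2003).

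Section 2 formulates the problem and defines the estimator. Section 3 states the upper and lower bounds and their consequences for inference. Section 4 discusses what remains open. All proofs are in the Supplemental Material.

## 2 An iterative approach to explained variation

### 2.1 Formulation of the problem

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$, and $N$ further independent copies of $X$. Let $M=n+N$ and $\epsilon=Y-E(Y\mid X)$. The explained variation is
$$
r^2=\frac{\operatorname{var}\{E(Y\mid X)\}}{\operatorname{var}(Y)} .
$$
We use the following conditions, with $\kappa\ge4$ fixed and $D\ge1$.

1. $\operatorname{var}(Y)\ge1$ and $EY^4\le\kappa$.
2. Either (a) $\|X\|^2\le p$ almost surely, or (b) $E\|X\|^2\le p$ and $\epsilon$ is independent of $X$.
3. $E(Y\mid X)=X^t\beta$ with $p\|\beta\|^2\le D$.

Let $\mathcal P_a(D)$ and $\mathcal P_b(D)$ be the sets of distributions satisfying Conditions 1–3 with 2(a) and 2(b), respectively. An intercept may be included as a constant covariate. The covariance matrix is unknown and may be singular.

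For standardized variables with uncorrelated covariates, $p\|\beta\|^2=pr^2$. If the smallest eigenvalue of their correlation matrix is $\lambda_{\min}>0$, then $p\|\beta\|^2\le p/\lambda_{\min}$. Thus $D$ acts as an effective number of covariates.

Define
$$
I=1_{\{\|X\|^2\le2p\}},\qquad x=IX/\sqrt{2p},\qquad y=IY,\qquad f=I\,E(Y\mid X).
$$
Then $\|x\|\le1$ and $EI\ge1/2$. Under either form of Condition 2, $Ey^2-Ef^2=E(I\epsilon^2)=EI\cdot E\epsilon^2$. Hence
$$
r^2=1-\frac{Ey^2-Ef^2}{EI\cdot\operatorname{var}(Y)}, \tag{1}
$$
and only $Ef^2$ is difficult to estimate.

### 2.2 The proposed estimator

Let $n_0=\lfloor n/10\rfloor$. Choose an integer $m$ with $n_0\le m\le n_0+\lfloor N/3\rfloor$, and a number $h\in[1,m]$. Form ten disjoint groups of subjects: seven groups of $n_0$ complete observations and three groups of $m$ covariate vectors. Put
$$
\eta=\sqrt{h/m},\qquad t_k=k/m,\qquad \gamma_k=n_0m^{-5/2}e^{-400ht_k}.
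$$

One run uses a covariate group $x_1,\dots,x_m$ and three complete groups. Let $\hat\theta^s$, $s=1,2,3$, be the averages of $xy$ over these three groups. Start from vectors $w_0^s=0$ and functions $g_0^s=0$. For $k=1,\dots,m$, set
$$
\begin{aligned}
w_k^s&=w_{k-1}^s+\eta\{t_{k-1}\hat\theta^s-x_kg_{k-1}^s(x_k)\},\\
g_k^s(x)&=g_{k-1}^s(x)+\eta x^tw_k^s-\gamma_ka_k(x)^3,
\end{aligned}\tag{2}
$$
where $a_k(x)$ is the unique real root of
$$
a+\gamma_ka^3=\operatorname*{median}_{s}\{g_{k-1}^s(x)+\eta x^tw_k^s\}.
$$
Note that $a_k$ is the median of $g_k^1,g_k^2,g_k^3$. The run returns $\hat f=\frac{2}{m+1}\sum_{k=1}^m g_k^1$.

Two runs on disjoint groups give $\hat f_1$ and $\hat f_2$. With the remaining complete group $(x_i',y_i')$ and the remaining covariate group $(x_i'')$, compute
$$
\hat Q=\frac1{n_0}\sum_i y_i'\{\hat f_1(x_i')+\hat f_2(x_i')\}-\frac1m\sum_i\hat f_1(x_i'')\hat f_2(x_i'').
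$$
Let $\overline{y^2}$, $\bar I$ and $\hat\sigma_Y^2$ be the empirical versions of $Ey^2$, $EI$ and $\operatorname{var}(Y)$ from the $n$ complete observations. The estimator $\hat r^2$ is
$$
1-\frac{\overline{y^2}-\hat Q}{\max(\bar I,1/2)\max(\hat\sigma_Y^2,1)}
$$
truncated to $[0,1]$. Given the inner products between subjects, it takes $O(m^2)$ arithmetic operations and solutions of cubic equations.

The construction has the following motivation. With population moments and no cubic term, (2) conserves an energy, and the squared error of $\hat f$ is of order $D/(mh)$. The sampling noise can grow by a factor $e^{Ch}$, so $\hat f$ may be useless for prediction. This does little harm if the noises of the two runs are nearly orthogonal. The cubic term secures this by limiting the iterates at rare covariate values. The median prevents a few outcomes from triggering the damping.

## 3 Inference on the explained variation

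### 3.1 Properties of the proposed estimator

Throughout, $n\ge10$, and $C$ and $c$ denote positive constants depending at most on $\kappa$. Define
$$
\rho=\min\left\{1,\ \frac1{\sqrt n}+\Big(\frac D{n^2}\Big)^{1/3}+\frac{D}{M\log(e+D^2n^2/M^3)}\right\}. \tag{3}
$$

*Theorem 1.* Under Conditions 1 and 2, for every admissible $m$ and $h$,
$$
E|\hat r^2-r^2|\le C\inf_{b\in\mathbb R^p}\left[E\{E(Y\mid X)-X^tb\}^2+\frac{p\|b\|^2}{mh}\right]+Ce^{401h}\frac{\sqrt m}{n}. \tag{4}
$$
If Condition 3 also holds, then $E|\hat r^2-r^2|\le C\rho$ for a choice of $m$ and $h$ that depends only on $(n,N,D)$.

The bound (4) does not require the linear model. Nor is knowledge of $D$ required for consistency. With $m=n_0$ and $h=\max\{1,(\log n)/2000\}$, Conditions 1–3 give
$$
E|\hat r^2-r^2|\le C\left\{\frac{p\|\beta\|^2}{n\log n}+n^{-1/4}\right\}.
$$

### 3.2 Lower bounds and confidence intervals

The infima below are over all estimators based on the complete and the supplementary data.

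*Theorem 2.* For all $N\ge0$ and $p\ge D\ge1$,
$$
\inf_{\tilde r^2}\ \sup_{\mathcal P_a(D)}P(|\tilde r^2-r^2|\ge c\rho)\ge0.15 .
$$

Taking $D=p$ in Theorems 1 and 2 gives the minimax rate, for all $(n,N,p)$, of the linear model with Condition 1, $\|X\|^2\le p$ and $\|\beta\|\le1$. The distributions that prove Theorem 2 are heteroscedastic. The next theorem concerns independent errors.

*Theorem 3.* Let $\rho'$ be (3) with the logarithm replaced by $\log(e+D^2/M)$. There is an absolute constant $C_0$ such that, for all $N\ge0$, $D\ge1$ and $p\ge C_0M^2$,
$$
\inf_{\tilde r^2}\ \sup_{\mathcal P_b(D)}P(|\tilde r^2-r^2|\ge c\rho')\ge0.15 .
$$

Always $\rho'\le\rho\le C\rho'\log n$. The two rates have the same order if $N=O(n)$, if $D^2n^2/M^3$ is bounded, or if $D^2n^2/M^3$ exceeds a fixed positive power of $n$.

*Corollary.* Let $n\to\infty$, with $N$, $D$ and $p$ depending on $n$. Assume $p\ge D$ for $\mathcal P_a(D)$ and $p\ge C_0M^2$ for $\mathcal P_b(D)$.

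1. Uniformly consistent estimation over $\mathcal P_a(D)$ is possible if and only if $D=o(n^2)$ and $D=o\{M\log(e+n^2/M)\}$.
2. If $M\le n^{2-\alpha}$ for a fixed $\alpha>0$, uniformly consistent estimation over $\mathcal P_b(D)$ is possible if and only if $D=o(M\log n)$.
3. In either class and for any $N$, the minimax mean absolute error is $O(n^{-1/2})$ if and only if $D=O(\sqrt n)$.

As an example, take $\mathcal P_a(D)$ with $D=p\asymp n$. Without supplementary data the minimax error has order $1/\log n$. Supplementary data reduce it to order $n^{-1/3}$ at $N\asymp n^{4/3}$, and no larger $N$ reduces the order further.

By Markov's inequality, $\hat r^2\pm C\rho/\alpha$ has coverage at least $1-\alpha$ over both classes in finite samples. Conversely, apply Theorems 2 and 3 to the midpoint of any interval with uniform 95% coverage. Under their restrictions on $p$, its largest expected length is at least $c\rho$ over $\mathcal P_a(D)$ and at least $c\rho'$ over $\mathcal P_b(D)$.

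## 4 Discussion

Under Conditions 1–3, dependence among covariates does not prevent consistent estimation when $D$ is proportional to $n$, although it can prevent root-$n$ inference. For bounded covariates and $p\ge D$, formula (3) measures the value of supplementary covariate data up to constants.

The theory for independent errors is incomplete in three respects. First, Theorem 3 needs $p\ge C_0M^2$. Some lower bound on $p$ is necessary, since least squares has a root-$n$ error when $p\le n/2$. We do not know whether Theorem 1 is sharp for independent errors when $p\asymp D$ exceeds $M$. Second, $\rho$ and $\rho'$ can differ by a logarithm near the point where supplementary data stop helping. Third, the main construction for Theorem 3 uses non-normal errors, and normal errors might permit a better rate.

The constants in the estimator were chosen to make the proof short. We make no claim about its numerical performance, and the intervals above are not calibrated for practical use.

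---

# Supplemental Material

## 1 Proofs of Theorems

The proofs use Lemmas S.1–S.5, which are stated and proved in the next section.

### Notation for the upper bound

Let $\|\cdot\|_2$, $\|\cdot\|_4$ and $\langle\cdot,\cdot\rangle$ refer to the distribution of $X$. For a vector $u$ and a function $g$, write $Su=x^tu$ and $S^*g=\int xg\,dP$. The matrix $\Omega=S^*S=E(xx^t)$ has eigenvalues in $[0,1]$. A function $H(\lambda)$ on $[0,1]$ is identified with the matrix $H(\Omega)$. Put
$$
\theta=E(xy)=S^*f,\qquad T=m\eta=\sqrt{mh},\qquad \varepsilon=\sqrt m/n_0 .
$$

For a random function $\psi$, let $E\psi^2$ be its pointwise second moment, and let $\Gamma(\psi)$ be the Hilbert–Schmidt norm of the operator $E(\psi\otimes\psi)$. This norm is monotone on positive operators, so $\Gamma(\psi+\psi')\le2\Gamma(\psi)+2\Gamma(\psi')$. For a sequence $b=(b_k)$ of random functions, define
$$
\bar b=\frac2{m+1}\sum_{k=1}^mb_k,\qquad 
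[\![b]\!]^4=\frac1m\sum_{k=1}^me^{-400\eta^2k}E\|b_k\|_4^4 .
$$

Define $\tau\in[0,\pi/3]$ by $2\sin(\tau/2)=\eta\sqrt\lambda$, and let $G_l(\lambda)=\eta\sin(l\tau)/\sin\tau$, with $G_l(0)=\eta l$. Then
$$
|G_l|\le\eta l,\qquad \lambda G_l^2\le1/\cos^2(\tau/2)\le4/3 . \tag{S1}
$$
We have $G_0=0$, $G_1=\eta$ and $G_{l+1}=(2-\eta^2\lambda)G_l-G_{l-1}$. Hence, for any vectors $\zeta_k$, the recursion
$$
\omega_k=\omega_{k-1}+\eta(\zeta_k-S^*\xi_{k-1}),\qquad \xi_k=\xi_{k-1}+\eta S\omega_k, \tag{S2}
$$
started from zero, has the solution $\xi_k=\eta\sum_{j\le k}SG_{k-j+1}\zeta_j$.

Call $b$ *adapted* if $b_0=0$, $[\![b]\!]<\infty$, and $b_k$ is determined by $x_1,\dots,x_k$ and by variables independent of $(x_1,\dots,x_m)$. The *noise generated by* $b$ is the solution of (S2) for the martingale differences
$$
\zeta_k=S^*b_{k-1}-x_kb_{k-1}(x_k).
$$

### Proof of Theorem 1

Consider one run. Both $|a_k|$ and $\gamma_k|a_k|^3$ are at most the absolute value of the median that defines $a_k$. By induction, all iterates are bounded by a nonrandom multiple of $\max_s\|\hat\theta^s\|$. The fourth moments below are therefore finite.

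*Step 1: the noise from the outcomes.* For a vector $v$, let $(w_k[v],g_k[v])$ solve (2) with $v$ in place of $\hat\theta^s$ and with no cubic term. This solution is linear in $v$. By (S2),
$$
g_k[v]=SH_kv+\xi_k[v],\qquad H_k=\eta\sum_{j\le k}t_{j-1}G_{k-j+1},
$$
where $\xi[v]$ is the noise generated by $g[v]$.

We have $\lambda H_k=t_k-G_k/T$, since both sides vanish at $k=0,1$ and satisfy the same second order recurrence. With (S1), the two expressions give $\sqrt\lambda|H_k|\le2T$ and $\lambda|H_k|\le2$. Thus
$$
\lambda H_k^2\le4T^2,\qquad\lambda^{3/2}\bar H^2\le16T. \tag{S3}
$$

Let $V$ be a centered normal vector, independent of the data, with the same covariance as $\hat\theta^1$. This covariance is at most $E(y^2xx^t)/n_0$. Lemma S.1 and (S3) give
$$
E\|SH_kV\|_4^4=3\|E(SH_kV)^2\|_2^2\le CT^4/n_0^2,\qquad \Gamma(S\bar HV)\le CT/n_0=C\sqrt h\,\varepsilon. \tag{S4}
$$
By Lemma S.2, $[\![g[V]]\!]\le[\![SHV]\!]+[\![g[V]]\!]/4$. Hence $[\![g[V]]\!]^4\le Ch^2m\varepsilon^2$.

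Let $\ell_k^s=g_k[\hat\theta^s-\theta]$, and let $\mu_k$ be the median of $\ell_k^1,\ell_k^2,\ell_k^3$. At least two of these three have absolute value at least $|\mu_k|$, so
$$
\mu_k^4\le\sum_{s<s'}(\ell_k^s\ell_k^{s'})^2 .
$$
Given $x_1,\dots,x_m$, the three functions are independent. At each point they have the same conditional second moment as the conditionally normal variable $g_k[V]$. The right side therefore has the same expectation as $g_k[V]^4$, and
$$
[\![\mu]\!]^4\le[\![g[V]]\!]^4\le Ch^2m\varepsilon^2 . \tag{S5}
$$

*Step 2: the energy identity.* The cubic term $d_k=\gamma_ka_k^3$ is common to $s=1,2,3$. Hence $w_k=w_k^s-w_k[\hat\theta^s-\theta]$ and $b_k=g_k^s-\ell_k^s$ do not depend on $s$. They satisfy
$$
w_k=w_{k-1}+\eta\{t_{k-1}\theta-x_kb_{k-1}(x_k)\},\qquad b_k=b_{k-1}+\eta Sw_k-d_k,\qquad a_k=b_k+\mu_k . \tag{S6}
$$
Let $(\omega,\xi)$ be the noise generated by $b$. Fix $u\in\mathbb R^p$ and put
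$$
v_k=w_k-\omega_k-u/T,\qquad e_k=b_k-\xi_k-t_kf .
$$
Subtracting (S2) from (S6) gives
$$
v_k=v_{k-1}-\eta S^*e_{k-1},\qquad e_k=e_{k-1}+\eta Sv_k+(Su-f)/m-d_k .
$$
Define $\mathcal E_k=\|v_k\|^2+\|e_k\|_2^2-\eta\langle Sv_k,e_k\rangle$. Then $\mathcal E_0=\|u\|^2/(mh)$, and $\mathcal E_k\ge\|e_k\|_2^2/2$ because $\eta\le1$. Expanding the two differences of squares gives
$$
\mathcal E_k-\mathcal E_{k-1}=\langle (Su-f)/m-d_k,\ e_k+e_{k-1}\rangle . \tag{S7}
$$
By (S6), $e_k+e_{k-1}=2a_k+d_k-R_k$, where
$$
R_k=2\mu_k+\eta Sw_k+\xi_k+\xi_{k-1}+(t_k+t_{k-1})f .
$$
Since $|a^3R|\le a^4+R^4$,
$$
-\langle d_k,e_k+e_{k-1}\rangle\le\gamma_k(\|R_k\|_4^4-\|a_k\|_4^4). \tag{S8}
$$

*Step 3: the damping absorbs the noise.* From (S6),
$$
|\eta Sw_k|\le\eta^2k\|\theta\|+\eta^2\sum_{j\le k}|b_{j-1}(x_j)| .
$$
Here $\|\theta\|\le\|f\|_4\le\kappa^{1/4}$. Also $\sum_{l\ge1}\eta^2e^{-100\eta^2l}\le1/100$. Minkowski's inequality and Young's convolution inequality give $[\![\eta Sw]\!]\le\kappa^{1/4}+[\![b]\!]/100$.

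The weights in $[\![\cdot]\!]$ decrease, so the shifted sequence $(\xi_{k-1})$ has norm at most $[\![\xi]\!]$. By Lemma S.2, $[\![\xi]\!]\le[\![b]\!]/4$. Together with $[\![b]\!]\le[\![a]\!]+[\![\mu]\!]$, this yields
$$
[\![R]\!]\le0.51[\![a]\!]+3([\![\mu]\!]+\kappa^{1/4}).
$$
Using $(s+t)^4\le8s^4+8t^4$, (S5) and $m\varepsilon^2\ge1$, we obtain
$$
[\![R]\!]^4\le0.55[\![a]\!]^4+Ch^2m\varepsilon^2 . \tag{S9}
$$

Let
$$
U=\mathcal E_0+\frac{[\![R]\!]^4}{m\varepsilon}+2\|Su-f\|_2\max_k(E\|e_k\|_2^2)^{1/2}.
$$
Note that $\gamma_k=e^{-400\eta^2k}/(m^2\varepsilon)$. Summing (S7) and using (S8) shows that
$$
\max_kE\|e_k\|_2^2\le2U,\qquad[\![a]\!]^4\le m\varepsilon U .
$$
By (S9), $U\le\mathcal E_0+0.55U+Ch^2\varepsilon+2\|Su-f\|_2\sqrt{2U}$. Therefore $U\le C\Delta$, where
$$
\Delta=\|Su-f\|_2^2+\|u\|^2/(mh)+h^2\varepsilon .
$$
With (S5), we conclude that
$$
E\|\bar e\|_2^2\le C\Delta,\qquad[\![b]\!]^4+[\![g[V]]\!]^4\le Cm\varepsilon\Delta . \tag{S10}
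$$

*Step 4: combining two runs.* Put $\Lambda=e^{200h}\sqrt{h\varepsilon\Delta}$, so that $\sqrt h\,\varepsilon\le\Lambda$. We have
$$
\hat f=\bar b+\bar\ell^1=f+\bar e+\psi,\qquad\psi=\bar\xi+\bar\ell^1 .
$$
By linearity, $\bar\ell^1$ has the same second moments as $\bar g[V]=S\bar HV+\bar\xi[V]$. Lemma S.2, (S4) and (S10) give
$$
\Gamma(\psi)\le C\Lambda,\qquad 
\|E\hat f^2\|_2\le Ce^{200h}\big([\![b]\!]^2+[\![g[V]]\!]^2\big)\le C\sqrt m\,\Lambda .
$$

Given the two runs, $\hat Q$ has mean $Ef^2-\langle\hat f_1-f,\hat f_2-f\rangle$. The runs are independent and identically distributed, so the expected conditional variance of $\hat Q$ is at most
$$
\frac{4\sqrt\kappa}{n_0}\|E\hat f^2\|_2+\frac1m\|E\hat f^2\|_2^2\le C(\varepsilon\Lambda+\Lambda^2)\le C\Lambda^2 .
$$
With subscripts now indexing the runs, independence also gives $E\langle\psi_1,\psi_2\rangle^2=\Gamma(\psi)^2$ and $E\langle\bar e_1,\psi_2\rangle^2\le\Gamma(\psi)E\|\bar e\|_2^2$. It follows that
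$$
E|\hat Q-Ef^2|\le C(\Delta+\Lambda)\le C(\Delta+he^{400h}\varepsilon).
$$
The other three estimates in $\hat r^2$ have mean absolute error at most $Cn^{-1/2}$, and its denominator is at least $1/2$. By (1), taking $u$ to be $\sqrt{2p}$ times an arbitrary coefficient vector proves (4).

*Step 5: the choice of $m$ and $h$.* We may assume $D\le n^2$, since otherwise $\rho=1$. Take the admissible $m$ nearest to $(Dn)^{2/3}$. Put $W=D^2n^2/m^3$ and $h=\max\{1,(\log W)/2000\}$, which is at most $m$. Note that $\sqrt m/n=(D/m)W^{-1/2}$.

- If $(Dn)^{2/3}$ is below the admissible range, then $W\le1$ and (4) is at most $Cn^{-1/2}$.
- If it is inside the range, then $W\asymp1$ and (4) is at most $C(D/n^2)^{1/3}$.
- If it is above the range, then $m\asymp M$, $W\ge1$ and $e^{401h}W^{-1/2}\le C/h$. Hence (4) is at most $CD/\{M\log(e+W)\}$.

In each case the bound is at most $C\rho$. ∎

### Preliminaries for the lower bounds

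We use the method of two fuzzy hypotheses (Tsybakov, 2009). Suppose that one prior gives probability at least $0.9$ to members of the class with $r^2\le a$, and another does so to members with $r^2\ge a+2d$. If the two mixture distributions of the data are within total variation distance $1/2$, the two error probabilities of any test sum to at least $1/2$. Every estimator then has error at least $d$ with probability at least $(0.5-0.2)/2=0.15$ at some member of the class.

It suffices to treat the three terms of each rate separately. Below, $\mathbf e_j$ denotes a coordinate vector and $s$ a symmetric random sign drawn independently for each subject.

For the term $n^{-1/2}$, take $X=\sqrt p\,s\,\mathbf e_1$ and $Y=bs+\epsilon$ with $\epsilon\sim N(0,1)$ independent of $s$. Let $b=0.1$ or $b=0.1(1+n^{-1/2})$. Both distributions lie in both classes. The Kullback–Leibler divergence of the data is $0.005$, and the values of $r^2$ differ by at least $cn^{-1/2}$.

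For each remaining term, let $\delta$ be $c_0$ times the minimum of that term and one. We first fix a large absolute integer $L$, and then a small $c_0\le1/16$ depending on $L$. By the preceding paragraph we may assume $\delta\ge Ln^{-1/2}$. Put
$$
q=\delta^2,\qquad v=1/(4\delta).
$$

### Proof of Theorem 2

Consider a finite set of cells with probabilities $\pi_j$ and independent symmetric signs $\chi_j$. Each cell is a signal cell or a noise cell. A subject is generated as follows.

- With probability $q\pi_j$ it falls in cell $j$ and has $X=\sqrt p\,s\,\mathbf e_j$. In a signal cell $Y=\sqrt v\,s\chi_j$. In a noise cell $Y$ is $\sqrt v$ times an independent symmetric sign.
- With probability $1-q$ it has $X=0$, and $Y$ is $\{(1-qv)/(1-q)\}^{1/2}$ times a symmetric sign.

Then $\operatorname{var}(Y)=1$, $EY^4\le2$, and $r^2$ is $qv=\delta/4$ times the total probability of the signal cells. If there are $J$ cells and $vJ\le D$, then $J\le p$ and the distribution belongs to $\mathcal P_a(D)$.

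*The term $(D/n^2)^{1/3}$.* Take $J=\lceil(nq)^2\rceil$ equally likely cells, either all signal or all noise. The two mixtures agree unless two complete observations fall in one cell, which has probability at most $1/2$. Moreover $vJ\le\delta^3n^2\le D$, and the values of $r^2$ differ by $\delta/4$.

*The logarithmic term.* Apply Lemma S.3 with $\mu=qM$ and $K=\lceil\log_2\{L(1+qn^2/M)\}\rceil$. Let the cells be the points $\lambda_j$ of two independent Poisson processes with intensities $\nu_A$ and $\nu_B$. Take $\pi_j$ proportional to $\lambda_j$, and assign the cells to coordinates uniformly at random. The signal cells are the points of the first process under hypothesis 1, and those of the second under hypothesis 0.

By Chebyshev's inequality, outside an event of probability $C/\mu$, there are at most $800\mu K$ cells and the first process carries at least $0.6$ of the total probability. On the exceptional event define the distribution arbitrarily. Since $qn^2/M\le D^2n^2/M^3$, we have $800v\mu K=200\delta MK\le D$ for small $c_0$. Thus, with high prior probability, the distribution is in $\mathcal P_a(D)$ and the values of $r^2$ are separated by $\delta/20$.

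Consider an auxiliary experiment in which cell $j$ receives a Poisson$(\lambda_j)$ number of subjects, each of which reveals its outcome with probability $n/M$. The number of subjects has mean $3qM$ and variance at most $4qM$. The number of revealed outcomes has mean $3qn$ and variance at most $4qn$. In the actual experiment the corresponding numbers within cells are binomial with means $qM$ and $qn$. Since $qn\ge L^2$, the actual data can be simulated from the auxiliary data by random subsampling, except with probability $C/L^2$.

The record of an occupied cell consists of its number $r$ of subjects and the revealed values of $sY$. The numbers of cells with each record are sufficient for the two mixtures, and they are independent Poisson variables. Given $r$, the record has the same law for signal and noise cells unless at least two outcomes are revealed. This has probability at most $\binom r2(n/M)^2$. The absolute differences of the Poisson means therefore sum to at most
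$$
\Big(\frac nM\Big)^2\sum_{r\ge2}r^2\left|\int e^{-\lambda}\frac{\lambda^r}{r!}\,d(\nu_A-\nu_B)\right|\le C\frac{qn^2}{M}2^{-K}\le\frac CL .
$$
This sum bounds the total variation distance in the auxiliary experiment. For large $L$, the distance in the actual experiment is at most $1/2$. ∎

### Proof of Theorem 3

*The term $(D/n^2)^{1/3}$.* Let $X=\sqrt p\,s\,\mathbf e_j$, with $j$ uniform on $J=\lceil L\delta^2n^2\rceil$ coordinates. Under hypothesis 0, take $\beta=0$ and $\epsilon\sim N(0,1+\delta)$. Under hypothesis 1, take $\epsilon\sim N(0,1)$ and $\beta_j=\sqrt{\delta/p}\,\chi_j$ for $j\le J$, with independent standard normal $\chi_j$. The other coefficients are zero.

For large $L$, with probability at least $0.9$, the average of $\chi_j^2$ lies in $[1/2,2]$ and that of $\chi_j^4$ is at most $4$. Condition 1 then holds, $r^2\ge\delta/3$, and $p\|\beta\|^2\le4L\delta^3n^2\le D$.

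Given all covariates, the outcomes are centered normal under both mixtures. Their covariance matrices are $(1+\delta)I_n$ and $(1+\delta)I_n+\delta R$. Here $R$ has zero diagonal, entries $\pm1$ for pairs sharing a coordinate, and zeros elsewhere. Its eigenvalues are at least $-1$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the Kullback–Leibler divergence is at most $\delta^2E\operatorname{tr}(R^2)\le\delta^2n^2/J\le1/L$. This proves the bound for this term.

*The logarithmic term.* We reveal all $M$ outcomes, which can only help the estimator.

*Construction.* For each level $\ell\ge1$ put $\mu_\ell=LM(32q)^\ell$, and call the level retained if $\mu_\ell\ge1$. Only finitely many levels are retained. Each level has two families, $(\ell,+)$ and $(\ell,-)$. For the retained levels, draw independent probability vectors $A_\ell$ and $B_\ell$ from Lemma S.4 with $\mu=\mu_\ell$. Under hypothesis 1, family $(\ell,+)$ uses $A_\ell$ and family $(\ell,-)$ uses $B_\ell$. Under hypothesis 0 the roles are exchanged.

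Under hypothesis $i$, each subject makes a random number of draws from each family, with the joint law $F_i$ of Lemma S.5. Every draw receives an independent symmetric sign. A draw at a retained level also receives a label from the probability vector of its family. Give each pair of a family and a label its own coordinate, and set
$$
Z=\sum_{\text{retained draws}}(\text{sign})\,\ell^{-2}\,\mathbf e_{(\text{family},\,\text{label})}.
$$
Lemma S.5 gives $\|Z\|\le2$. Put
$$
X^\circ=Z+(4-\|Z\|^2)^{1/2}s\,\mathbf e',
$$
where $\mathbf e'$ is uniform on $LM^2$ additional padding coordinates. If the subject has a draw at a level that is not retained, set instead $X^\circ=(\text{sum of all its draws' signs})\,\mathbf e_0$ for one further coordinate $\mathbf e_0$.

Let $\beta^\circ$ equal $\sqrt v\,\ell^2$ on the coordinates of level $\ell$, $\sqrt v$ on $\mathbf e_0$, and zero elsewhere. In every case $(X^\circ)^t\beta^\circ$ is $\sqrt v$ times the sum of the signs of all the draws. Finally, take one uniformly distributed $p\times p$ orthogonal matrix $O$, common to all subjects, and set
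$$
X=\sqrt{p/5}\,OX^\circ,\qquad\beta=\sqrt{5/p}\,O\beta^\circ,\qquad Y=X^t\beta+\epsilon .
$$
At most $C_0M^2$ coordinates have been used.

The error is independent of $X$. Under hypothesis 1 it is $N(0,\sigma^2)$. Under hypothesis 0 it is the sum of an $N(0,\sigma^2)$ variable and an independent Poisson$(q)$ number of independent symmetric terms $\pm\sqrt v$.

*Membership and separation.* Let $k$ be the total number of terms $\pm\sqrt v$ in $Y$. By Lemma S.5, $k$ has the same law under both hypotheses, and $Ek\le Ek^2\le\sum_jj^2(4q)^j\le5.2q$. Choose $\sigma^2=1-vEk>0$. Then
$$
\operatorname{var}(Y)=1,\qquad EY^4\le3E(\sigma^2+vk)^2\le3+3v^2Ek^2\le4,\qquad E\|X^\circ\|^2\le4+Ek\le5 .
$$
The values of $r^2$ under the two hypotheses differ by exactly $vq=\delta/4$. Since $\mu_\ell\le2^{1-\ell}\mu_1$ and $qM\ge1$,
$$
p\|\beta\|^2\le Cv\Big\{1+\sum_{\text{retained }\ell}\ell^4\mu_\ell\log(e\mu_\ell)\Big\}\le C_L\,\delta M\log(e+\delta^2M),
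$$
where $C_L$ depends only on $L$. As $\delta^2M\le D^2/M$, this is at most $D$ for small $c_0$. Both priors are thus supported on $\mathcal P_b(D)$.

*Indistinguishability.* Because of $O$, the Gram matrix of the covariates and the outcomes are sufficient for the two mixtures. The probability that two subjects share a padding coordinate is at most $1/L$. The probability of any draw at a level that is not retained is at most
$$
\sum_{\ell:\,\mu_\ell<1}M(8q)^\ell\le L^{-1}\sum_\ell4^{-\ell}\le1/L .
$$
Outside these events the Gram matrix of the $X_i^\circ$ has diagonal entries $4$ and off-diagonal entries $Z_i^tZ_j$. It remains to compare the laws of
$$
\mathcal S=\{(Z_i^tZ_j)_{i\ne j},\ (Y_i)_i\}.
$$

This statistic depends on the labels only through which draws coincide. In each family that uses $A_\ell$, change the sampling as follows. With probability $1/2$ a draw is fresh, meaning that its label occurs nowhere else. Otherwise its label comes from one independent copy of $B_\ell$ attached to that family. By Lemmas S.4 and S.5 and Jensen's inequality, this changes the law of $\mathcal S$ by at most
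$$
C\sum_\ell\{M(8q)^\ell/\mu_\ell\}^{1/2}\le CL^{-1/2}.
$$
At levels that are not retained, we may mark the corresponding draws as fresh with probability $1/2$ without affecting $\mathcal S$.

After this change, all retained draws that are not fresh come from independent copies of the $B_\ell$, under both hypotheses. A fresh draw adds an independent term $\pm\sqrt v$ to the outcome and nothing to any $Z_i^tZ_j$ with $i\neq j$. A Poisson term of the error has exactly the same effect. By Lemma S.5(iii), the two modified laws of $\mathcal S$ are equal. The original mixtures are therefore within total variation distance $CL^{-1/2}\le1/2$. ∎

### Proof of the Corollary

For positive sequences $t$ and $w$, we have $t/\log(e+t^2w)\to0$ if and only if $t/\log(e+w)\to0$. One direction follows from $\log(e+t^2w)\le\log(e+w)+t$. For the other, the case $t\to0$ is immediate. Along any subsequence with $t\ge t_0>0$, $\log(e+t^2w)$ is at least a positive multiple of $\log(e+w)$.

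Apply this with $t=D/M$, taking $w=n^2/M$ for $\rho$ and $w=M$ for $\rho'$. Theorems 1–3 then give parts 1 and 2. For part 3, $(D/n^2)^{1/3}=O(n^{-1/2})$ is equivalent to $D=O(\sqrt n)$, and in that case $D/M=O(n^{-1/2})$. ∎

## 2 Lemmas for the proofs

*Lemma S.1.* Let $(x',z)$ be a random pair, where $x'$ is distributed as $x$ and $z$ is real. For a bounded function $H$, the random function $\psi=z\,SHx'$ satisfies
$$
\|E\psi^2\|_2\le(Ez^4)^{1/2}\sup_\lambda\lambda H^2,\qquad\Gamma(\psi)\le(Ez^4)^{1/2}\sup_\lambda\lambda^{3/2}H^2 .
$$

*Proof.* Let $K(x,x')=x^tHx'$ and $A=\sup\lambda H^2$. The integral of $K^2$ in either variable is at most $A$. For fixed $x$, the Cauchy–Schwarz inequality gives $\{E(K^2z^2)\}^2\le A\,E(K^2z^4)$. Integrating over $x$ proves the first bound.

Let $(x'',z')$ be an independent copy of $(x',z)$. Using $z^2z'^2\le(z^4+z'^4)/2$ and symmetry,
$$
\Gamma(\psi)^2=E\{z^2z'^2(x'^tH^2\Omega x'')^2\}\le E(z^4\,x'^tH^4\Omega^3x').
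$$
This proves the second bound. ∎

*Lemma S.2.* The noise $\xi$ generated by an adapted sequence $b$ satisfies
$$
[\![\xi]\!]\le[\![b]\!]/4,\qquad\Gamma(\bar\xi)\le11\eta\,e^{200h}[\![b]\!]^2 .
$$

*Proof.* Let $N_j$ be a martingale in $L^4$ with $N_0=0$ and differences $D_j$. Expanding the fourth power gives
$$
EN_j^4-EN_{j-1}^4\le8E(N_{j-1}^2D_j^2)+3ED_j^4 .
$$
Write $E_{j-1}$ for expectation given the past. Summing, and using the Cauchy–Schwarz inequality and $EN_{j-1}^4\le EN_k^4$, we obtain
$$
EN_k^4\le64\Big[\sum_j\{E(E_{j-1}D_j^2)^2\}^{1/2}\Big]^2+6\sum_jED_j^4 . \tag{S11}
$$

Fix $k$, and include an independent copy of $x$ in the initial $\sigma$-field. Take $D_j=\eta x^tG_l\zeta_j$ with $l=k-j+1$, and write $B_i=(E\|b_i\|_4^4)^{1/4}$. Lemma S.1, applied conditionally on $b_{j-1}$, and (S1) give
$$
\{E(E_{j-1}D_j^2)^2\}^{1/2}\le\tfrac43\eta^2B_{k-l}^2 .
$$
Centering increases a fourth moment by a factor of at most $16$. Hence (S1) also gives
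$$
ED_j^4\le16\eta^4(\eta l)^2\cdot\tfrac43B_{k-l}^4 .
$$
Put $\tilde B_i=e^{-100\eta^2i}B_i$. By (S11),
$$
e^{-400\eta^2k}E\|\xi_k\|_4^4\le114\Big(\sum_{l=1}^k\eta^2e^{-200\eta^2l}\tilde B_{k-l}^2\Big)^2+128\sum_{l=1}^k\eta^2(\eta^2l)^2e^{-400\eta^2l}\tilde B_{k-l}^4 .
$$
We have $\sum_{l\ge1}\eta^2e^{-200\eta^2l}\le1/200$, and $t^2e^{-200t}\le10^{-4}$ for $t\ge0$. Young's convolution inequality yields
$$
[\![\xi]\!]^4\le\Big(\frac{114}{200^2}+\frac{128}{200\cdot10^4}\Big)[\![b]\!]^4\le\frac{[\![b]\!]^4}{256}.
$$

For the second claim, write
$$
\bar\xi=\eta\sum_jS\tilde G_j\zeta_j,\qquad\tilde G_j=\frac2{m+1}\sum_{l=1}^{m-j+1}G_l .
$$
By (S1), $\sqrt\lambda|\tilde G_j|\le4/\sqrt3$. Partial sums of $\sin(l\tau)$ are bounded in absolute value by $1/\sin(\tau/2)$, so
$$
\lambda|\tilde G_j|\le\frac4{T\cos(\tau/2)}\le\frac8{\sqrt3\,T}.
$$
Thus $\lambda^{3/2}\tilde G_j^2\le11/T$. The $\zeta_j$ are uncorrelated, and centering decreases their second moment matrices. Lemma S.1 with $x'=x_j$ and $z=b_{j-1}(x_j)$ gives
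$$
\Gamma(\bar\xi)\le\frac{11\eta^2}{T}\sum_jB_{j-1}^2\le11\eta\,e^{200h}[\![b]\!]^2 .\qquad∎
$$

The next two lemmas are explicit forms of the moment matching argument of Valiant and Valiant (2011) and Wu and Yang (2019).

*Lemma S.3.* For $\mu\ge1$ and an integer $K\ge1$, there are measures $\nu_A,\nu_B$ on $(0,\infty)$, each of mass at most $200\mu K$, such that
$$
\int\lambda\,d\nu_A=2\mu,\qquad\int\lambda\,d\nu_B=\mu,\qquad\int\lambda^2\,d(\nu_A+\nu_B)\le\mu,
$$
and
$$
\sum_{r\ge1}r^2\left|\int e^{-\lambda}\frac{\lambda^r}{r!}\,d(\nu_A-\nu_B)-\mu1_{\{r=1\}}\right|\le C\mu2^{-K}.
$$

*Proof.* Take the nodes $\lambda_j=(1+4j^2)/(100K)\le K/20$ for $j=0,\dots,K$. The Lagrange weights that evaluate a polynomial of degree at most $K$ at zero are
$$
\alpha_j=\prod_{i\ne j}\frac{i^2+1/4}{i^2-j^2}.
$$
They sum to one, and $\alpha_j$ has sign $(-1)^j$. For $j\ge1$,
$$
\prod_{i\ne j}|i^2-j^2|=\frac{(K-j)!\,(K+j)!}2\ge\frac{(K!)^2}2 .
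$$
Also $\prod_{i\ge1}\{1+1/(4i^2)\}=\sinh(\pi/2)/(\pi/2)<3/2$. Hence $|\alpha_j|\le3/(1+4j^2)$ for all $j$, and $\sum_j\alpha_j^-\le3\pi^2/32<1$.

Let $\nu_A$ and $\nu_B$ put masses $\mu\alpha_j^+/\lambda_j$ and $\mu\alpha_j^-/\lambda_j$ at $\lambda_j$. Add to both the mass $\mu(1-\sum_j\alpha_j^-)/\lambda_0$ at $\lambda_0$. The first moments and total masses are then as claimed. The second moments sum to at most $\mu\{3(K+1)+2\}/(100K)\le\mu$.

The moments $m_i=\int\lambda^i\,d(\nu_A-\nu_B)$ satisfy $m_1=\mu$, $m_i=0$ for $2\le i\le K+1$, and $|m_i|\le3\mu(K/20)^{i-1}$. Expanding $e^{-\lambda}$, the sum in the statement is at most
$$
\sum_{i>K+1}\frac{i^22^i|m_i|}{i!}\le6\mu\sum_{i>K+1}i\,(e/10)^{i-1}\le C\mu2^{-K}.\qquad∎
$$

*Lemma S.4.* For $\mu\ge1$ there are random probability vectors $A$ and $B$, each with at most $C\mu\log(e\mu)$ entries, with the following property. For any $k\ge0$, compare $k$ conditionally independent draws from $A$ with $k$ conditionally independent draws that are fresh with probability $1/2$ and otherwise come from $B$. The laws of the two partitions of $\{1,\dots,k\}$ by equal labels are within total variation distance $C\sqrt{k/\mu}$.

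*Proof.* Use Lemma S.3 with $K=\lceil2\log_2(2\mu)\rceil$. Take Poisson processes with intensities $\nu_A$ and $\nu_B$, and let $L_A$ and $L_B$ be the sums of their points. These sums have means $2\mu$ and $\mu$ and variances at most $\mu$. Normalize the points to obtain $A$ and $B$. If a process is empty or has more than $400\mu K$ points, use a point mass instead. This has probability at most $C/\mu$.

We may assume $1\le k\le\mu$. In two auxiliary experiments, one for each process, draw each point $\lambda$ a Poisson$(\lambda)$ number of times. Add a Poisson$(\mu)$ number of fresh draws to the second experiment. The numbers of labels drawn exactly $r$ times, $r\ge1$, are independent Poisson variables. By Lemma S.3, their joint laws in the two experiments are within distance $C/\mu$.

In each experiment the total number of draws has mean $2\mu$ and variance at most $3\mu$. It is therefore at least $k$ except with probability $3/\mu$. Order the draws at random and keep the first $k$. Up to these exceptional events, we obtain the two partitions in the statement, except that the probability of a fresh draw is $\mu/(\mu+L_B)$. By Pinsker's inequality, changing it to $1/2$ costs at most
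$$
C\sqrt k\,E\left|\frac{\mu}{\mu+L_B}-\frac12\right|\le C\sqrt k\,\frac{E|L_B-\mu|}{\mu}\le C\sqrt{k/\mu}.\qquad∎
$$

The last lemma allows the fresh draws to be exchanged for an independent error while the covariate norm stays bounded.

*Lemma S.5.* For $0<q\le1/64$ there are laws $F_0$ and $F_1$ for the numbers of draws from the families $(\ell,\pm)$, $\ell\ge1$, with the following properties.

(i) Under each law the total number of draws equals $k$ with probability at most $(4q)^k$. The expected number at level $\ell$ is at most $(8q)^\ell$.

(ii) Under each law the sum of $\ell^{-2}$ over all draws is less than $2$.

(iii) Under $F_1$, remove each $+$ draw independently with probability $1/2$, and record the remaining counts and the number removed. Under $F_0$, do the same with the $-$ draws, and add an independent Poisson$(q)$ variable to the number removed. The two records have the same law.

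*Proof.* Introduce variables $z_+=(z_{\ell+})$ and $z_-=(z_{\ell-})$, and the operator
$$
\partial=\sum_\ell\left(\frac{\partial}{\partial z_{\ell+}}-\frac{\partial}{\partial z_{\ell-}}\right).
$$
Define polynomials with nonnegative coefficients by
$$
P_i(a,b)=\frac{i\,ab^{i-1}+(i-1)b^i}{i!},\qquad \Phi_0=1,\qquad \Phi_k=\sum_{i=1}^kP_i(z_{k+},z_{k-})\,\Phi_{k-i}.
$$
Differentiation gives $\partial P_1=1$ and $\partial P_i=-P_{i-1}$ for $i\ge2$. By induction,
$$
\partial\Phi_k=\Phi_{k-1}-\sum_{i=2}^kP_{i-1}\Phi_{k-i}+\sum_{i=1}^{k-1}P_i\Phi_{k-i-1}=\Phi_{k-1}.
$$
Moreover $\sum_iP_i(2,2)4^{-i}=\sum_{i\ge1}(2i-1)2^{-i}/i!=1$. By induction, $\Phi_k\le4^k$ when all variables lie in $[0,2]$. The series $\Phi=\sum_kq^k\Phi_k$ converges there and is at least one.

Taylor's formula in the direction $\partial$ now gives
$$
\Phi(z_++t,z_-)=e^{qt}\,\Phi(z_+,z_-+t) \tag{S12}
$$
when $t$ and all variables lie in $[0,1]$. Here $t$ is added to every coordinate. In particular, $\Phi(2,1)=e^q\Phi(1,2)$.

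Let $F_1$ and $F_0$ have the probability generating functions
$$
\Phi(2z_+,z_-)/\Phi(2,1)\qquad\text{and}\qquad\Phi(z_+,2z_-)/\Phi(1,2).
$$
With $t$ marking the last component, the records in (iii) have generating functions
$$
\frac{\Phi(z_++t,z_-)}{\Phi(2,1)}\qquad\text{and}\qquad e^{q(t-1)}\frac{\Phi(z_+,z_-+t)}{\Phi(1,2)} .
$$
They are equal by (S12), which proves (iii).

The polynomial $\Phi_k$ is homogeneous of degree $k$, involves only levels up to $k$, and has degree at most $\ell$ in the variables of level $\ell$. This gives the first part of (i). It also bounds the expected number of draws at level $\ell$ by $\ell\sum_{k\ge\ell}(4q)^k\le(8q)^\ell$.

Finally, $i/k^2\le\sum_{l=k-i+1}^kl^{-2}$. By induction, the sum of $\ell^{-2}$ over the factors of any monomial of $\Phi_k$ is at most $\sum_{l\le k}l^{-2}<2$. This proves (ii). ∎
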